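# Quantum Limits of Bayesian Road Tracking: A Second Order Parameter and its Phase Transition in the Tree Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Coughlan analysed the tree model of road tracking by means of an order parameter $K$ and placed a phase transition at $K=0$. We determine how far beyond this point a road of length $N$ can be found with $O(N)$ edge tests, if the tests can be made in quantum superposition. We assume independent turns and responses, with known and strictly positive distributions on finite alphabets. We also assume that the Kullback-Leibler divergence of the edge detector exceeds the entropy of the prior.

The answer is given by a second order parameter $K_q\ge K$, in which the Bhattacharyya exponent $1/2$ becomes $2/3$. For any fixed success probability in $(0,1)$, the quantum query complexity is $\Theta(N)$ if $K_q>0$, $\Theta(N\log N)$ if $K_q=0$, and an explicit superlinear power of $N$ if $K_q<0$. When $K<0<K_q$, every classical algorithm needs a superlinear power of $N$. We also find, up to logarithmic factors, the cost for machines that stay coherent for only $d$ queries. For random tree codes on the binary symmetric channel, accessed by queries, the cutoff rate rises from $1-H_{1/2}(p)$ to $1-H_{2/3}(p)$, where $H_s$ is the Rényi entropy.

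**Index Terms:** (i) Curve tracking, (ii) Phase transitions, (iii) Quantum query complexity, (iv) Sequential decoding.

## 1 Introduction

A Bayesian model supplies its own distribution on problem instances, so we can ask how much work a typical instance requires. Does the work stay proportional to the size of the answer as the cues get weaker? If not, where does this fail? And is that point fixed by the statistics of the domain, or does it depend on the machine?

Yuille and Coughlan [21] studied the road model of Geman and Jedynak [8] from this ensemble viewpoint. They showed that the expected number of false paths which outscore the road diverges when an order parameter $K$ is negative, and they concluded that the road cannot then be detected. The divergence, however, can come from rare images. Recovery remains possible while the divergence $D$ of the edge detector exceeds the entropy $H$ of the prior (compare [3], [13]).

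What changes at $K=0$ is the cost of classical search. In coding theory $D=H$ corresponds to capacity, and $K=0$ to the cutoff rate of sequential decoding [19], [12], [4], [5].

We show that quantum search moves this boundary, and we find exactly how far. The model determines an exponent $\lambda\in(0,1)$, see section (4). With $\theta=1-\lambda$, and under the assumptions in the abstract, the numbers of edge tests are as follows.

| Regime | Exponent | Classical (up to logarithms) | Quantum (up to constants) |
|---|---|---|---|
| $K\ge0$ | $\lambda\le 1/2$ | $N$ | $N$ |
| $K<0<K_q$ | $1/2<\lambda<2/3$ | $N^{\lambda/\theta}$ | $N$ |
| $K_q=0$ | $\lambda=2/3$ | $N^2$ | $N\log N$ |
| $K_q<0$ | $\lambda>2/3$ | $N^{\lambda/\theta}$ | $N^{\lambda/(2\theta)}$ |

The classical column is the familiar Pareto behaviour of sequential decoding. Our contributions are the quantum column and the interpolation between the two.

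The closest earlier work concerns a single search. Montanaro [16] showed that a quantum computer finds the $r$th most probable item in about $\sqrt r$ queries. Glaser, May and Nowakowski [9] expressed the resulting cost of guessing a key through the Rényi entropy of order $2/3$. In road tracking the ranking is not given, because it depends on responses that have not yet been read, and there are $N$ overlapping searches.

Quantum backtracking [17], [2] handles unknown trees. But its bound for a whole search tree of size $M$ and depth $N$ is no better than $\sqrt{MN}$, which is superlinear whenever $M$ is. Quantum Viterbi decoding was considered in [10]. We know of no earlier determination of a quantum cutoff rate.

Our lower bound adapts the adversary method [1], [11] to the Bayesian ensemble. Our upper bound builds on Kothari's idea [14] of adding input-dependent costs inside a single semidefinite program.

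Section (2) outlines the argument, section (3) collects the quantum tools, and section (4) defines the model. Sections (5) and (6) prove the lower and upper bounds. Section (7) gives examples and limitations, and section (8) concludes.

## 2 Technical Overview

*This section is heuristic, and the proofs do not rely on it.*

The log posterior weight of the true road is a random walk with positive drift. At a proportion $e^{-\theta h}$ of its steps it begins a dip of depth $h$. At the bottom of such a dip about $e^{\lambda h}$ false continuations are as plausible as the true one. They can be told apart only by looking further on, which costs $e^{\lambda h}$ classical tests or $e^{\lambda h/2}$ quantum tests.

The deepest dip has depth about $h_N=\theta^{-1}\log N$. This suggests a quantum cost of

$$N\sum_{h\le h_N}e^{(\lambda/2-\theta)h},\tag{1}$$

which changes behaviour at $\lambda=2/3$.

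There are two difficulties. For the lower bound, we must show that one query in superposition cannot help with many dips at once. For the upper bound, we must combine $N$ fallible searches without paying a factor of $\log N$ to make each one reliable.

## 3 The Theory of Quantum Queries

An image $Y$ assigns a response $Y_e\in\mathbb Z_J$ to each arc $e$. A *query* is the unitary map $O_Y|e,y\rangle=|e,y+Y_e\rangle$. An algorithm alternates queries with operations that do not depend on $Y$. It may query any arcs, in any order.

An algorithm has *coherence $d$* if it runs in rounds of at most $d$ queries and keeps only classical information between rounds. Randomized classical algorithms have coherence 1.

We use two published results.

**Fact A** (Lee, Mittal, Reichardt, Špalek and Szegedy [15]). *Let $f$ be a function on a finite set of images. Suppose there are vectors $\mathbf l_{Y,e},\mathbf r_{Y,e}$ such that, for all $Y,Y'$ in the set,*

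$$\sum_{e:\,Y_e\ne Y'_e}\langle \mathbf l_{Y,e},\mathbf r_{Y',e}\rangle=\mathbf 1\{f(Y)\ne f(Y')\},\qquad \sum_e\|\mathbf l_{Y,e}\|^2\le T,\qquad \sum_e\|\mathbf r_{Y,e}\|^2\le T.$$

*Then $f$ can be computed on that set, with any fixed positive error probability, using $O(T)$ queries.*

**Fact B** (Montanaro [17]). *Let a predicate define a backtracking tree of bounded degree, depth at most $\ell$ and unknown size $M$, with some nodes marked. There is a quantum algorithm which, with probability at least $1-\eta$, finds a marked node or correctly reports that there is none. It uses $\sqrt M\,\ell^{O(1)}\log(1/\eta)$ predicate evaluations and other operations, and $\ell^{O(1)}$ space.*

We also need three lemmas. The first is the basic step of the adversary method. Write $a(e)$ for the norm of the component of a state $\psi$ which addresses $e$, so that $\sum_e a(e)^2\le1$. Define $a'(e)$ in the same way for $\psi'$.

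**Lemma 1.** $\|O_Y\psi-O_{Y'}\psi'\|^2\le\|\psi-\psi'\|^2+4\sum_{e:\,Y_e\ne Y'_e}a(e)a'(e)$.

Proof. The squared distance is $2-2\,\mathrm{Re}\langle\psi,\psi'\rangle$. The contribution of $e$ to the inner product is unchanged if $Y_e=Y'_e$. Otherwise it changes by at most $2a(e)a'(e)$. ∎

The second is a version of the search bound for short coherence (compare [20]).

**Lemma 2.** *Let each image $Y^{[z]}$ differ from a fixed image $Y^\circ$ only on a set $E_z$, where the sets $E_z$ are disjoint. Draw $z$ from a distribution whose atoms are at most $\pi^*$. For every $\eta\in(0,1)$, an algorithm of coherence $d$ making at most $T$ queries to $Y^{[z]}$ identifies $z$ with probability at most*

$$\pi^*(1+2dT/\eta)+\sqrt{2\eta}.$$

Proof. Given the classical history, run the next round on $Y^\circ$. Let $m_z$ be the sum, over its queries, of $\sum_{e\in E_z}a(e)^2$. Replacing the queries one at a time, as in [7], shows that the final states of this round on $Y^\circ$ and $Y^{[z]}$ are within distance $2\sqrt{dm_z}$. So the two outcome distributions have Bhattacharyya coefficient at least $1-2dm_z$.

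Fix $z$, and stop the algorithm before any round that would take the running total of $2dm_z$ above $\eta$. By backward induction on the rounds, the two stopped histories have Bhattacharyya coefficient at least $1-\eta$. Their total variation distance is therefore at most $\sqrt{2\eta}$. Applying this to the event "stopped, or output $z$" and using Markov's inequality gives

$$P^{[z]}(\text{output }z)\le P^\circ(\text{output }z)+\frac{2d}{\eta}E^\circ\sum_{\text{rounds}}m_z+\sqrt{2\eta}.$$

Now average over $z$, using $\sum_z\sum_{\text{rounds}}m_z\le T$. ∎

The third divides a tree between classical and quantum search (compare [18]).

**Lemma 3.** *In Fact B, let $\ell=O(\log N)$ and let the predicate cost $(\log N)^{O(1)}$ queries and gates. For any constant $A$, the search can be done with coherence $d$ and failure probability at most $N^{-A}$. It uses $(\sqrt M+M/d)(\log N)^{O(1)}$ queries and gates, and $(\log N)^{O(1)}$ qubits.*

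Proof. Run the algorithm of Fact B, and abort it if it is about to exceed $d$ queries. After an abort, evaluate the predicate at the root classically and, if necessary, treat each child recursively. There are $N^{O(1)}$ calls, so we can make them all behave as in Fact B with probability $1-N^{-A}$.

The first call costs at most $\sqrt M(\log N)^{O(1)}$. A call aborts only if its subtree has at least $d^2/(\log N)^{O(1)}$ nodes. Subtrees rooted at the same depth are disjoint, so at most $Md^{-2}(\log N)^{O(1)}$ calls abort. Each abort leads to $d(\log N)^{O(1)}$ further operations in the classical step and the calls on its children. ∎

## 4 Mathematical Formulation of Road Tracking

We work on a $Q$-ary tree of depth $N$, with $Q\ge2$, and identify each arc with its lower node. The road $X_0,\dots,X_N$ starts at the root and makes independent turns with distribution $P_{\Delta G}$. Given the road, the responses are independent, with distribution $P_{on}$ on the road and $P_{off}$ elsewhere.

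**Standing assumptions.** The three distributions are fixed, known and strictly positive, and

$$D=D(P_{on}\|P_{off})>H=H(P_{\Delta G}).$$

Logarithms are natural. Positive constants $c,C$ may depend on these distributions and on a confidence parameter $\delta$, but not on $N$ or $d$. We take $N$ large. Success probabilities include the randomness of both the instance and the algorithm.

If $\nu(e)$ is the turn made by arc $e$, the *score* of a node $u$ is

$$S(u)=\sum_{e\text{ on the path to }u}\Big\{\log\frac{P_{on}(Y_e)}{P_{off}(Y_e)}+\log P_{\Delta G}(\nu(e))\Big\}.$$

This is the reward of [21] less $\log Q$ per arc. A MAP path maximizes it at depth $N$. Let $b$ bound the absolute value of a single term.

Define

$$\varphi(s)=\Big\{\sum_\nu P_{\Delta G}(\nu)^s\Big\}\Big\{\sum_yP_{on}(y)^sP_{off}(y)^{1-s}\Big\}.$$

The order parameter of [21], and our new one, are

$$K=-2\log\varphi(1/2),\qquad K_q=-3\log\varphi(2/3).\tag{2}$$

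The function $\log\varphi$ is convex, with $\varphi(0)=Q$, $\varphi(1)=1$ and $\varphi'(1)=D-H>0$. Hence $K_q\ge K$, and there is a unique $\lambda\in(0,1)$ with $\varphi(\lambda)=1$. Moreover $\varphi'(\lambda)<0$, and $\varphi<1$ exactly on $(\lambda,1)$. So $K$ has the sign of $1/2-\lambda$, and $K_q$ has the sign of $2/3-\lambda$.

Put $\theta=1-\lambda$, $h_N=\theta^{-1}\log N$, and

$$F(N)=\begin{cases}N&K_q>0,\\ N\log N&K_q=0,\\ N^{\lambda/(2\theta)}&K_q<0.\end{cases}$$

The sum (1), taken over a fixed arithmetic progression of nonnegative $h$, has order $F(N)$. This remains true if either end of the range is moved by a constant.

The road's scores $V_i=S(X_i)$ form a random walk with drift $D-H$, which we continue for all time. It satisfies $Ee^{(s-1)V_i}=\varphi(s)^i$. In particular $e^{-\theta V_i}$ is a martingale. Using it as a density defines a tilted law $\tilde P$, under which $V$ has drift $\varphi'(\lambda)<0$.

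We say that an off-road node *leaves at $k$* if its last ancestor on the road is $X_k$.

**Lemma 4.**

*(i) For $h>0$, $P(\inf_i V_i\le-h)\le e^{-\theta h}$. The probability that $V$ enters $(-\infty,-h]$ before $(0,\infty)$ is at least $c_0e^{-\theta h}$, for a constant $c_0>0$.*

*(ii) Under either law, the expected number of visits of $V$ to any unit interval is at most $C$.*

*(iii) Condition on the road and its responses. For $G\ge0$, the sum of $G(S(u)-S(X_k))$ over nodes $u$ of depth $k+i$ which leave at $k$ has expectation at most $\tilde E[e^{-\lambda V_i}G(V_i)]$. For $s\ge0$, the expected number of these nodes with $S(u)-S(X_k)\ge-h$ is at most $e^{sh}\varphi(s)^i$.*

Proof. (i) The first claim is the martingale maximal inequality. For the second, change measure at the entrance time. This gives the lower bound $e^{-\theta(h+b)}\tilde P(\sup_i V_i\le0)$, and the last factor is positive because the drift is negative.

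(ii) Restart the walk at its first visit. The expected number of visits is at most $\sum_iP(|V_i|\le1)$, which is finite since the steps are bounded with nonzero mean. The same holds under $\tilde P$.

(iii) A sequence of $i$ turns and responses with total score $v$ has probability $e^{v}\prod P_{off}$ on the road. So in a full tree of clutter the expected sum is $E[e^{-V_i}G(V_i)]=\tilde E[e^{-\lambda V_i}G(V_i)]$. The nodes leaving at $k$ form part of such a tree. For the last claim take $G(v)=e^{s(v+h)}$. ∎

From now on fix $s\in(\lambda,1)$ and $\epsilon>0$ with $e^{s\epsilon}\varphi(s)<1$.

**Lemma 5.** *With probability at least $1-Ce^{-cL}$, every MAP path passes through $X_{N-L}$.*

Proof. Suppose a MAP path leaves at $N-i$. Over the last $i$ arcs, either the road gains at most 0 or the false path gains at least 0. Each event has probability at most $\varphi(s)^i$, by Markov's inequality and Lemma 4(iii) respectively. Sum over $i>L$. ∎

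Thus finding a MAP path reveals the midpoint of the road with probability tending to one. Conversely, once $X_{N-L}$ is known, $O(Q^L)$ further tests give a MAP path on the event of Lemma 5.

## 5 Fundamental Limits: How many tests are needed?

We first locate the searches hidden in a typical image. For this purpose extend the tree, the road and the image to infinite depth. The algorithm still sees only the first $N$ levels.

A node is a *record* if its score exceeds that of every proper ancestor. The root is a record. The *index* of a record is the number of records above it. The *peak* of a node $u$ is the last record on the path to $u$, including $u$ itself.

For a record $v$ and $h\in\{b,2b,\dots\}$, define the *line* $\Lambda(v,h)$. It consists of the nodes $z$ with peak $v$ at which the path from $v$ first reaches a score of at most $S(v)-h$. Every such node satisfies

$$-h-b<S(z)-S(v)\le-h.\tag{3}$$

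So *distinct lines are disjoint*. Also, no node of a line lies below another node of the same line.

Call the line *rich* if it has at least $(c_0/2)e^{\lambda h}$ nodes. Let $0=\sigma_0<\sigma_1<\cdots$ be the depths of the records on the road. Their differences are i.i.d. with finite mean. We may therefore choose $m=\lfloor cN\rfloor$ so that $P(\sigma_m\le N/2)\to1$.

Let $\mathcal E(v,h)$ be the event that $v$ is a record of index less than $m$, that $\Lambda(v,h)$ is rich, and that the road meets $\Lambda(v,h)$. Put $n_h=\sum_v\mathbf 1_{\mathcal E(v,h)}$.

**Lemma 6.**

*(i) On $\mathcal E(v,h)$, let $z$ be the node where the road meets the line. Form $Y^\circ$ by replacing the road's responses strictly below $z$ with fresh samples from $P_{off}$. Given $\mathcal E(v,h)$ and $Y^\circ$, the node $z$ has distribution $\pi(z)\propto e^{S(z)}$ on $\Lambda(v,h)$, and $\max\pi\le Ce^{-\lambda h}$. The road's turns and responses below $z$ are independent of $(Y^\circ,z)$ and have their original law.*

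*(ii) $n_h$ is binomial with parameters $m$ and $p_h\ge(c_0/2)e^{-\theta h}$.*

Proof. (i) For a fixed node $z$ on the road, let $Y^z$ be the image after this replacement. Write $E_0$ for expectation when all responses follow $P_{off}$. The quantity $e^{S(z)}$ is the prior probability of $z$ times the likelihood ratio of the path to it. Hence, for all $G\ge0$,

$$E[\mathbf 1\{z\text{ is on the road}\}\,G(Y^z)]=E_0[e^{S(z)}G(Y)].\tag{4}$$

Changing responses strictly below a node of $\Lambda(v,h)$ changes neither that line nor the status of $v$. So we may include in $G$ the conditions that $v$ is a record of index less than $m$, that its line is rich, and that the line contains $z$. This gives the stated distribution. The bound on its atoms follows from (3) and richness. The original continuation below $z$ plays no part in $Y^z$ or in these conditions.

(ii) Take $v$ to be the root. By (4) and (3), the probability that the road meets $\Lambda(v,h)$ while that line is not rich is at most $(c_0/2)e^{\lambda h}e^{-h}$. Subtracting this from Lemma 4(i) bounds $p_h$.

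The event for the record $X_{\sigma_i}$ depends only on the road between $\sigma_i$ and $\sigma_{i+1}$, with its responses, and on the clutter leaving at $\sigma_i,\dots,\sigma_{i+1}-1$. These pieces are i.i.d. ∎

Fix $\delta\in(0,1)$. By Chebyshev's inequality $P(n_h<mp_h/2)\le4/(mp_h)$. So for a large constant $A$,

$$P(n_h\ge mp_h/2\ \text{ and }\ \sigma_m\le N/2)\ge1-\delta/2\quad\text{whenever }h\le h_N-A.\tag{5}$$

**Theorem 1.** *Under the standing assumptions, every quantum algorithm which outputs $X_{\lfloor N/2\rfloor}$ with probability at least $\delta$ makes at least $cF(N)$ queries.*

Proof. We may defer all measurements. Let $\psi_t(Y)$ be the state after $t$ of the algorithm's $T$ queries.

For each $(v,h)$ we construct a partner instance $(X',Y')$ on the event $\mathcal E(v,h)$. Given $Y^\circ$, independently draw $z'$ from $\pi$, continue a road from $z'$, and overwrite its responses below $z'$ with samples from $P_{on}$. By Lemma 6(i), the two instances are conditionally i.i.d. given $Y^\circ$. Their images differ only on $X$ strictly below $z$ and on $X'$ strictly below $z'$.

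Let $h$ range over the multiples of $b$ in $[A,h_N-A]$, and define

$$\Phi_t=\sum_{v,h}e^{\lambda h/2}\,E\big[\mathbf 1_{\mathcal E(v,h)}\|\psi_t(Y)-\psi_t(Y')\|^2\big].$$

Then $\Phi_0=0$, and only queries change $\Phi$.

*One query adds at most a constant.* Let $z_i$ be the node of $X$ which is $i$ levels below $z$. Put $r=(\max_\nu P_{\Delta G}(\nu))^{1/2}<1$. Lemma 1 and the symmetry between the two instances give

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le8\sum_{i\ge1}\sum_{v,h}E\big[\mathbf 1_{\mathcal E(v,h)}e^{\lambda h/2}a(z_i)a'(z_i)\big]\\&\le4\sum_{i\ge1}\sum_{v,h}E\big[\mathbf 1_{\mathcal E(v,h)}\{r^ia(z_i)^2+r^{-i}e^{\lambda h}a'(z_i)^2\}\big].\end{aligned}\tag{6}$$

Fix $i$. Since lines are disjoint, different pairs $(v,h)$ give different nodes $z_i$. So the first terms in (6) sum to at most $r^i$.

For the second terms, condition on $Y^\circ$ and the partner instance, which fixes $a'$. Let $\Lambda_i(v,h)$ be the set of nodes exactly $i$ levels below $\Lambda(v,h)$. The node $z_i$ lies in this set and takes each value with probability at most $Ce^{-\lambda h}r^{2i}$. The second term is therefore at most

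$$Cr^i\,E\Big[\mathbf 1_{\mathcal E(v,h)}\sum_{e\in\Lambda_i(v,h)}a'(e)^2\Big].$$

By symmetry we may replace $a'$ with $a$ here. All the terms then refer to the single image $Y$, in which the sets $\Lambda_i(v,h)$ are disjoint. So they sum to at most $Cr^i$. Summing over $i$ and $t$ gives $\Phi_T\le CT$.

*Success makes $\Phi_T$ large.* Let $\Pi_z$ project onto outputs equal to $z$ or below it. These projections are mutually orthogonal as $z$ runs over a line. For the final states,

$$\|\psi-\psi'\|^2\ge\tfrac12\|\Pi_z\psi\|^2-\|\Pi_z\psi'\|^2.$$

Given $Y^\circ$ and the partner, the last term has expectation at most $\max\pi\le Ce^{-\lambda h}$.

Let $\gamma(X,Y)$ be the probability of success on the instance, so that $E\gamma\ge\delta$. If $\sigma_m\le N/2$, then $z$ lies above the midpoint and $\|\Pi_z\psi\|^2\ge\gamma$. Using (5),

$$\sum_vE\big[\mathbf 1_{\mathcal E(v,h)}\|\psi-\psi'\|^2\big]\ge\tfrac12E[\gamma\, n_h;\ \sigma_m\le N/2]-Ce^{-\lambda h}mp_h\ge\Big(\frac\delta8-Ce^{-\lambda h}\Big)mp_h.$$

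Enlarge $A$ so that the last bracket is at least $\delta/16$ for $h\ge A$. Then

$$\Phi_T\ge cN\sum_he^{(\lambda/2-\theta)h}\ge cF(N).$$

Comparing the two bounds on $\Phi_T$ proves the theorem. ∎

### 5.1 Short Rounds: When Coherence Runs Out

For a machine with limited coherence, one deep dip gives a further obstacle.

**Theorem 2.** *Under the standing assumptions, every algorithm of coherence $d$ which outputs $X_{\lfloor N/2\rfloor}$ with probability at least $\delta$ makes at least $c\{F(N)+N^{\lambda/\theta}/d\}$ queries.*

Proof. Let $h$ be the largest multiple of $b$ not exceeding $h_N-A$. Let $v$ be the first record on the road for which $\mathcal E(v,h)$ holds. By (5), with probability at least $\delta/2$ such a record exists and the output lies below the corresponding node $z$, and so identifies it.

The lines of earlier records contain nothing at or below $v$. The condition that $v$ is first is therefore determined by $v$ and $Y^\circ$, and Lemma 6(i) still applies.

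Condition on $v$ and $Y^\circ$, and sample in advance a continuation with its responses for each node of the line. The possible images then differ from $Y^\circ$ on disjoint subtrees, and $\pi^*\le CN^{-\lambda/\theta}$. Lemma 2 with $\eta=\delta^2/32$ gives

$$\delta/2\le CN^{-\lambda/\theta}(1+2dT/\eta)+\delta/4.$$

Hence $T\ge cN^{\lambda/\theta}/d$. Combine this with Theorem 1. ∎

## 6 Can the limits be reached?

We now match Theorem 1 up to a constant factor. The idea is to certify each turn by the survival of the road and the extinction of its rivals. The road's certificate has length up to $N$. But its score grows linearly, so exponential weights make the distant arcs almost free.

**Theorem 3.** *Under the standing assumptions, for each $\delta\in(0,1)$ there is a constant $L$ and a quantum algorithm making at most $CF(N)$ queries with the following property. With probability at least $1-\delta$, it outputs a MAP path which agrees with the road except in at most the last $L$ arcs.*

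Proof. Put $n=N-L$. By Lemma 5 it suffices to find $X_n$ with probability $1-\delta/2$, for a large constant $L$.

For an instance $(X,Y)$ and $k<n$, let

$$h_k=\Big\lceil S(X_k)-\min_{k\le j\le N}S(X_j)\Big\rceil.$$

Call the instance *separated* if, for every $k<n$, each path which leaves at $k$ and reaches depth $N$ has a node below $X_k$ with score less than $S(X_k)-h_k$.

Lemma 4(i) gives $P(h_k\ge h)\le e^{-\theta(h-1)}$. With $i=N-k$, Lemma 4(iii) shows that separation fails at $k$ with probability at most

$$P(h_k>\epsilon i)+\{e^{s\epsilon}\varphi(s)\}^i\le Ce^{-ci}.\tag{7}$$

So the instance is separated with probability at least $1-Ce^{-cL}$.

*The vectors.* Let $e$ have depth greater than $k$. Write $v$ for its ancestor at depth $k$ and $e^-$ for its parent. Let $w_k(e)$ be the word of responses at the nodes strictly between $v$ and $e$, and put

$$\omega_k(e)=\exp\{\tfrac\lambda2(S(e^-)-S(v))\}.$$

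Say that $e$ is *$(k,h)$-open* if every node from $v$ to $e^-$ has score at least $S(v)-h$. For fixed $e$, $k$ and $h$, the word $w_k(e)$ determines both $\omega_k(e)$ and openness.

Take orthonormal vectors $|k,h,w\rangle$ indexed by integers $k,h\ge0$ and words $w$. Let $\kappa(h,h')$ be $1$, $1/2$ or $0$ according as $h<h'$, $h=h'$ or $h>h'$. For $e=X_j$ on the road, set

$$\alpha_e=\sum_{k<\min(j,n)}\omega_k(e)^{-1/2}\,|k,h_k,w_k(e)\rangle.$$

For $e$ leaving at $k<n$, set

$$\beta_e=\omega_k(e)^{1/2}\sum_{h:\ e\text{ is }(k,h)\text{-open}}\kappa(h,h_k)\,|k,h,w_k(e)\rangle.$$

All other $\alpha_e$ and $\beta_e$ are zero. Labelling coordinates by the responses already seen is a device from learning graphs [6].

We claim that any two separated instances satisfy

$$\sum_{e:\,Y_e\ne Y'_e}\big\{\langle\alpha_e,\beta'_e\rangle+\langle\beta_e,\alpha'_e\rangle\big\}=\mathbf 1\{X_n\ne X'_n\}.\tag{8}$$

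A term $\langle\alpha_e,\beta'_e\rangle$ can be nonzero only if $e$ lies on $X$ and leaves $X'$ before depth $n$. So both sides vanish if $X_n=X'_n$.

Otherwise the roads part at some depth $k<n$. Consider $e=X_j$ with $j>k$. If $w_k(e)\ne w'_k(e)$, the inner product is zero. If the words agree, then $e$ is $(k,h_k)$-open in both images and the weights cancel, so the inner product is $\kappa(h_k,h'_k)$. Hence only the *first* disagreement between the images along $X_{k+1},\dots,X_N$ contributes to (8).

If $h_k\le h'_k$, such a disagreement exists, since otherwise $X$ would violate the separation of $(X',Y')$. The first terms in (8) therefore sum to $\kappa(h_k,h'_k)$ in every case. By symmetry the second terms sum to $\kappa(h'_k,h_k)$. These add to 1, proving (8).

Taking $Y=Y'$ in (8) shows that, among separated instances, the image determines $X_n$.

*Their size.* We have

$$\sum_e(\|\alpha_e\|^2+\|\beta_e\|^2)\le\sum_{k<n}\Big\{R_k+\sum_{h=0}^{h_k}W_{k,h}\Big\},\tag{9}$$

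where $R_k=\sum_{j=k}^{N-1}e^{-\lambda(V_j-V_k)/2}$, and $W_{k,h}$ is the sum of $\omega_k(e)$ over the $(k,h)$-open nodes which leave at $k$.

Group these nodes by their parents. Conditionally on the road and its responses, Lemma 4(iii) and (ii) bound the expectation of $W_{k,h}$ by

$$Q\sum_{i\ge0}\tilde E\big[e^{-\lambda V_i/2};\ V_i\ge-h\big]\le Ce^{\lambda h/2}.$$

Let $h^*=\lceil h_N+A\rceil$ for a large constant $A$. With probability at least $1-e^{-\theta A}$, all the $h_k$ with $k<n$ are at most $h^*$. Since $h_k$ depends only on the road and its responses,

$$E\sum_{h\le\min(h_k,h^*)}W_{k,h}\le C\sum_{h=0}^{h^*}e^{(\lambda/2-\theta)h}.$$

For $R_k$ we change measure on the negative values of the walk and use Lemma 4(ii):

$$E[R_k;\ h_k\le h^*]\le\sum_{i\ge0}\Big\{E[e^{-\lambda V_i/2};V_i\ge0]+\tilde E[e^{(\theta-\lambda/2)V_i};-h^*\le V_i<0]\Big\}\le C\sum_{h=0}^{h^*}e^{(\lambda/2-\theta)h}.$$

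Sum over $k$ and apply Markov's inequality. For large enough constants, with probability at least $1-\delta/4$ the instance is separated and (9) is at most $CF(N)$.

*The algorithm.* Take all images which occur in an instance with these two properties, and choose one such instance for each. Apply Fact A with

$$f(Y)=X_n,\qquad\mathbf l_{Y,e}=(\alpha_e,\beta_e),\qquad\mathbf r_{Y,e}=(\beta_e,\alpha_e),$$

and error probability $\delta/4$. By (8) and (9), this finds $X_n$ with $O(F(N))$ queries. ∎

### 6.1 Small Machines: Tracking with a Short Look Ahead

Theorem 3 counts only queries. At the price of logarithmic factors we can also control gates, qubits and coherence. The settled part of the road is kept in classical memory, and only a short extension of it is addressed in superposition.

**Theorem 4.** *Under the standing assumptions, for every $d\ge1$ the output guarantee of Theorem 3 can be met with coherence $d$. The algorithm uses $\{F(N)+N^{\lambda/\theta}/d\}(\log N)^{O(1)}$ queries and gates, and $(\log N)^{O(1)}$ qubits.*

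Proof. Let $\ell=\lceil A\log N\rceil$ for a large constant $A$, and let $\ell_k=\min(\ell,N-k)$. Suppose $X_k$ has been found, with $k<N-L$. A path from $X_k$ *survives at level $h$* if its score never falls more than $h$ below its own running maximum. Scores need only be computed to within 1. This affects only constants, and we ignore it.

For $h=1,2,\dots$, use Lemma 3 to look for a surviving path of length $\ell_k$, pruning the paths which do not survive. When one is found, accept its first arc.

Let $g_k$ be the first level at which the road survives for $\ell_k$ arcs. By Lemma 4(i), $P(g_k\ge h)\le\ell_ke^{-\theta(h-1)}$. If the searches are correct, a wrong arc is accepted only when a path leaving at $k$ survives at level $g_k$. As in (7), this has probability at most $Ce^{-c\ell_k}$. The total over $k$ is at most $Ce^{-cL}+o(1)$.

With probability tending to one, all the $g_k$ are at most $g^*=\lceil\theta^{-1}\log(N\ell^2)\rceil$. Let $M_{k,h}$ be the size of the tree searched at level $h$. A surviving false node has score at most $h$ below that of the node where it left the road. By Lemma 4(iii) with exponent $\lambda$, the expectation of $M_{k,h}$ given the road and its responses is at most $C\ell^2e^{\lambda h}$. Jensen's inequality gives

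$$E\sum_k\sum_{h\le\min(g_k,g^*)}\Big(\sqrt{M_{k,h}}+\frac{M_{k,h}}d\Big)\le CN\ell^3\sum_{h\le g^*}e^{-\theta h}\Big(e^{\lambda h/2}+\frac{e^{\lambda h}}d\Big).$$

The right side is at most $\{F(N)+N^{\lambda/\theta}/d\}(\log N)^{O(1)}$. By Markov's inequality we may halt the algorithm at a budget of this form with small loss in probability. Lemma 5 supplies the last $L$ arcs. ∎

Theorems 1 and 3 prove the quantum column of the table in section (1). Theorems 2 and 4 give the dependence on $d$, and $d=1$ gives the classical column.

## 7 Discussion

**An example.** Take $Q=2$ with a uniform prior, $P_{on}=(1-p,p)$ and $P_{off}=(p,1-p)$. As $p$ increases, $K$ vanishes at $p\approx0.146$, $K_q$ vanishes at $p\approx0.180$, and $D=H$ at $p\approx0.223$.

At $p=0.17$ we have $\varphi(0.6)\approx1.004$ and $\varphi(2/3)\approx0.980$, so $0.6<\lambda<2/3$. This domain has $K<0$, and every classical algorithm needs more than $N^{1.5}$ tests for large $N$. Yet $O(N)$ quantum tests recover all but a bounded number of arcs with any fixed confidence below one.

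**Tree codes.** Label each arc with $w$ independent uniform bits. Send the labels of a uniformly chosen path through a binary symmetric channel with error probability $p\in(0,1/2)$. The rate is $R=w^{-1}\log_2Q$. Define $H_s(p)=(1-s)^{-1}\log_2\{p^s+(1-p)^s\}$.

**Corollary 1.** *Let $R$ be below capacity, and let the decoder know the received word and have quantum query access to the labels. For any fixed success probability in $(0,1)$, the first half of the message can be decoded with $O(N)$ queries if and only if $R<1-H_{2/3}(p)$.*

Proof. Add to each label, modulo 2, the block received at its depth. The result is the channel noise on the transmitted path and is uniform elsewhere. The path and this image are jointly independent of the received word, so decoding is exactly road tracking. Here

$$\log_2\varphi(s)=w(1-s)\{R-1+H_s(p)\},$$

and $D>H$ says that $R$ is below capacity. Apply Theorems 1 and 3. ∎

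As $p\to1/2$, the classical cutoff rate $1-H_{1/2}(p)$ is asymptotically one half of capacity. The quantum cutoff rate is two thirds of capacity.

**Limitations.** The gain requires access to the responses in superposition. It also requires long coherence: by Theorem 2, linear cost when $K<0$ forces $d\ge cN^{(2\lambda-1)/\theta}$. Our bounds without logarithmic losses concern queries, and we have not shown that $O(N)$ gates suffice when $K_q>0$. We have not treated merging paths, correlated responses or wrong priors. The lower bound in Corollary 1 concerns random codes, and does not apply to codes with algebraic structure.

## 8 Conclusion

For the tree model with independent, strictly positive distributions and $D>H$, we have determined the quantum query complexity of road tracking up to constant factors. A linear number of tests suffices exactly when $K_q>0$, and this includes domains with $K<0$. At $K_q=0$ the cost is of order $N\log N$, and beyond that point it is a superlinear power of $N$. The location of the computational phase transition therefore depends on the machine as well as on the statistics of the domain.
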